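\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\rh}{\varrho}
\newcommand{\vv}{\mathbf v}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\noindent{\Large\bf From connected spectra to Lipschitz quantile functions: absolutely continuous spectrum on hyperbolic groups\par}

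\vspace{6mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize\noindent{\bf Abstract}
We consider Hermitian band Laurent operators over word hyperbolic groups. For scalar symbols over a torsion-free group, we prove that the quantile function of the spectral measure is locally Lipschitz on $(0,1)$. Thus the measure has an absolutely continuous part whose density is locally bounded from below inside the spectrum, and rates of convergence in the L\'evy metric pass without loss to the inner quantiles. For matrix symbols over any hyperbolic group, and for Schr\"odinger operators with smooth periodic potentials on coverings of closed manifolds with hyperbolic deck group, we show that every non-isolated point of the spectrum belongs to the absolutely continuous spectrum. We do not exclude additional singular spectrum. The results follow from a quantitative form of the Kadison--Kaplansky property whose dependence on the bandwidth is linear.\par}

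\section{Introduction and main results}

Szeg\H{o}'s theorem \cite{Sz} describes the eigenvalues of large Hermitian Toeplitz matrices collectively. Bogoya, B\"ottcher, and Maximenko \cite{BBM}, continuing \cite{BBGM}, gave conditions under which such a statement locates each single eigenvalue. If the limit measure has bounded connected support and no eigenvalue leaves this support, then the ordered eigenvalues are uniformly close to equidistant samples of the quantile function. Extensions are in \cite{BEG}. Connectedness matters because it is equivalent to the continuity of the quantile function. The accuracy lost in the passage is therefore governed by the modulus of continuity of that function. Nothing is lost where it is Lipschitz, that is, where the limit measure dominates a multiple of Lebesgue measure.

For a trigonometric polynomial on a torus, this domination comes from the isoperimetric inequality. We prove it in a situation without a torus, replacing $\bZ^k$ by a word hyperbolic group $G$. The limit measures are then the spectral measures of convolution operators on $G$. They arise, for example, as the asymptotic eigenvalue distributions of large finite graphs that look locally like $G$; see \cite{SchSch}.

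For free groups and periodic trees, the Green's functions are algebraic, and hence these measures are absolutely continuous up to finitely many atoms \cite{ABS,ShS}. For general hyperbolic groups much less is available. The spectrum is connected in the torsion-free scalar case, by the solution of the Kadison--Kaplansky conjecture for these groups \cite{Laf,MY,Pu}. It has band structure in general, by the argument of Sunada \cite{Su}. For random walks and Brownian motion, the behavior at the spectral edge is described by the local limit theorems of \c{}\cite{Go,LL}. None of this rules out a purely singular measure. We know of no earlier proof that absolutely continuous spectrum is present, even for the simple random walk on the fundamental group of a surface of genus two.

Fix a finite generating set of $G$, and let $|g|$ be the word length. A \emph{symbol} is an element $a=\sum_g a_g\,g$ of $M_m(\bC G)$, and its \emph{degree} is $\max\{|g|\colon a_g\ne0\}$. We identify $a$ with the Laurent operator on $\ell^2(G,\bC^m)$ whose matrix is $a(v,w)=a_{v^{-1}w}$, and $\|a\|$ is the norm of that operator. Put $\tau(a)=\tr a_1$, where $1$ is the unit of $G$ and $\tr I_m=m$. For Hermitian $a$, the spectral measure $\mu_a$, of total mass $m$, is defined by $\int f\,d\mu_a=\tau(f(a))$. Its distribution and quantile functions are
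\[
F_a(\la)=\mu_a(-\infty,\la],\qquad Q_a(p)=\inf\{\la\colon F_a(\la)\ge p\}.
\]
The derivative $F_a'$ is the density of the absolutely continuous part of $\mu_a$. Our first result bounds it from below.

\begin{theorem}\label{thm:density}
For every word hyperbolic group $G$ there are a constant $C$ and a positive integer $N$, with $N=1$ if $G$ is torsion-free, such that the following holds. If $m,r\ge1$ and $a\in M_m(\bC G)$ is Hermitian of degree at most $r$, then
\begin{equation}\label{eq:density}
\dist\bigl(F_a(\la),N^{-1}\bZ\bigr)\le C\,r\,\|a\|\,F_a'(\la)
\end{equation}
at every point where $F_a$ has a finite derivative. In particular, $F_a'>0$ almost everywhere on the spectrum of $a$, and the absolutely continuous spectrum of $a$ consists of all non-isolated points of the spectrum.
\end{theorem}

The second result is the quantitative passage from convergence in distribution to uniform convergence. Recall that the L\'evy distance of a probability measure $\nu$ from $\mu_a$ is at most $\eta$ if $F_a(\la-\eta)-\eta\le F_\nu(\la)\le F_a(\la+\eta)+\eta$ for all $\la$.

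\begin{theorem}\label{thm:quantile}
Let $G$ be torsion-free and word hyperbolic, and let $a\in\bC G$ be Hermitian of degree at most $r$. With $C$ as above,
\begin{equation}\label{eq:logit}
Q_a(q)-Q_a(p)\le C\,r\,\|a\|\int_p^q\frac{ds}{s(1-s)}\qquad(0<p<q<1).
\end{equation}
If the L\'evy distance of $\nu$ from $\mu_a$ is at most $\eta>0$, then
\begin{equation}\label{eq:uniform}
|Q_\nu(p)-Q_a(p)|\le\Bigl(1+\frac{2C\,r\,\|a\|}{p(1-p)}\Bigr)\eta\qquad(2\eta\le p\le1-2\eta).
\end{equation}
\end{theorem}

Since the constant in \eqref{eq:density} does not depend on $m$, there is also a version for differential operators.

\begin{theorem}\label{thm:manifold}
Let $X$ be a connected normal Riemannian covering of a closed manifold, with word hyperbolic deck group $G$. Let $\cL=-\Delta+V$ on $L^2(X)$, where $V$ is real, smooth, and $G$-invariant, and let $F(\la)$ be the trace over a fundamental domain of the spectral projection $1_{(-\infty,\la]}(\cL)$. Then there is a constant $C_{\cL}$ such that, with $N$ as in Theorem~\ref{thm:density},
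\[
\dist\bigl(F(\la),N^{-1}\bZ\bigr)\le C_{\cL}\,(1+|\la|)^{1/2}F'(\la)\quad\text{for almost every }\la.
\]
The absolutely continuous spectrum of $\cL$ consists of all non-isolated points of the spectrum. If $G$ is infinite, it contains a segment $[\la_0,\la_0+\eps]$, where $\la_0$ is the bottom of the spectrum and $\eps>0$.
\end{theorem}

This applies to the Laplacian on the universal cover of every closed manifold of negative curvature, without any pinching condition.

The Kadison--Kaplansky theorem for hyperbolic groups rests on the fact that projections have traces in a discrete set. All three theorems follow from an estimate for operators that are projections only approximately, and only in the mean.

\begin{theorem}\label{thm:trace}
Let $G$ be word hyperbolic. There are a constant $C$ and a positive integer $N$, with $N=1$ if $G$ is torsion-free, such that
\begin{equation}\label{eq:trace}
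\dist\bigl(\tau(x),N^{-1}\bZ\bigr)\le C\,r\,\tau(x-x^2)
\end{equation}
for all $m,r\ge1$ and all $x\in M_m(\bC G)$ of degree at most $r$ with $0\le x\le I$.
\end{theorem}

The first power of $r$ is optimal (Example~\ref{ex:sharp}), and it is the point of the theorem. With a higher power, \eqref{eq:trace} follows easily from the rapid decay property \cite{dlH}, but the resulting bounds on $\mu_a$ are also satisfied by singular measures. Hyperbolicity cannot be dropped: Theorem~\ref{thm:quantile} fails for the Klein bottle group (Example~\ref{ex:klein}).

The proof works with the unitary $u=e^{2\pi ix}$ and the norm
\[
\|y\|_{1/2}^2=\sum_g(1+|g|)\,\|y_g\|_2^2,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For $G=\bZ$ this is the Krein norm of the strong Szeg\H{o} theorem. We show that $\tau(x)$ is close to $N^{-1}\bZ$ if $u-I$ is small in this norm and in the trace norm, although it need not be small in the operator norm. The commutative model is the degree theory for $H^{1/2}$ and VMO maps \cite{BN}.

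Several ingredients are borrowed. Expressing the trace through a Fredholm module is the idea of Connes' proof for free groups \cite{Co}, and Puschnigg \cite{Pu} treated hyperbolic groups by cyclic cohomology. Our module is a variant of Lafforgue's weighted Rips complex \cite{Laf}. Finitely summable modules over hyperbolic groups were built in \cite{CP,EN}, and Proposition~\ref{prop:straight} is a variant of Mineyev's straightening \cite{Mi}. What we add is a complex of cochains that are continuous at the critical regularity $\|\cdot\|_{1/2}$, that has the usual cohomology, and that contains the character of the module.

The paper is arranged as follows. These three properties are established in Sections~\ref{sec:forms}, \ref{sec:cohom}, and~\ref{sec:module}. Section~\ref{sec:proofs} contains the proofs of the theorems, Section~\ref{sec:appl} an application to finite matrices, and Section~\ref{sec:examples} some examples.

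\section{Continuity of multilinear forms}\label{sec:forms}

We may assume that $G$ is non-elementary, since otherwise we can pass to $G*\bZ*\bZ$. Constants in Sections~\ref{sec:forms} to~\ref{sec:module} never depend on $m$.

By a theorem of Nica and \v{S}pakula \cite{NS}, $G$ has a left-invariant metric $d$, quasi-isometric to the word metric, which is roughly geodesic and strongly hyperbolic. The first property means that any $v,w$ are joined by a map $\gamma_{v,w}\colon[0,d(v,w)]\to G$ that preserves distances up to a fixed additive constant. We choose these maps equivariantly and denote their images by $[v,w]$. The second property means, after rescaling $d$, that
\[
\rh_o(v,w)=e^{-(v|w)_o},\qquad (v|w)_o=\tfrac12\bigl(d(o,v)+d(o,w)-d(v,w)\bigr),
\]
satisfies the triangle inequality for each $o\in G$. Note that
\[
e^{-d(o,v)}=\rh_o(v,v)\le\rh_o(v,w)\le\min\bigl(1,\,e^{d(o,p)}\rh_p(v,w)\bigr).
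\]
We use freely that triangles are uniformly thin and that $(v|w)_o=d(o,[v,w])+O(1)$.

Fix $\omega>0$ such that balls of radius $t$ have at most $Ce^{\omega t}$ points. For $\kappa>\omega$ and $\eps>0$, the inequality $\rh_o(v,w)^\kappa\le C\sum_{p\in[v,w]}e^{-\kappa d(o,p)}$ gives, uniformly in $v,w,z$,
\begin{equation}\label{eq:sum}
\sum_o\rh_o(v,w)^\kappa\le C(1+d(v,w)),\qquad
\sum_o\rh_o(v,w)^\kappa e^{-\eps d(o,z)}\le C.
\end{equation}

Call $f\colon G\to\bC$ \emph{Lipschitz at $o$} if $|f(v)-f(v')|\le C\rh_o(v,v')$, and write $\Lip_of$ for the best constant. Let $\chi\colon\bR\to[0,1]$ be a Lipschitz function that equals $1$ on $[-C_1,C_1]$ and vanishes outside $[-C_1-1,C_1+1]$, where $C_1$ is large in comparison with the constants of the metric. If $d(o,p)$ is bounded, then
\begin{equation}\label{eq:lip}
v\mapsto d(v,p)-d(v,o)\quad\text{and}\quad v\mapsto\chi((v|w)_p)
\end{equation}
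are bounded and uniformly Lipschitz at $o$. Indeed, they are Lipschitz functions of $\rh_o(p,v)\ge e^{-d(o,p)}$ and of $\rh_p(v,w)$, respectively.

For a matrix $T=(T(v,w))_{v,w\in G}$ with entries in $M_m(\bC)$, let $|T|$ be the scalar matrix with entries $\|T(v,w)\|_2$, and put
\[
[T]_L=\sup_o\Bigl(\sum_{(v|w)_o\le L}|T|(v,w)^2\Bigr)^{1/2}.
\]
There are at most $C_L(1+|g|)$ points $o$ with $(1|g)_o\le L$. Hence every Laurent operator satisfies $[x]_L\le C_L\|x\|_{1/2}$. For $\vv=(v_0,\dots,v_n)$ we set $v_{-1}=v_n$ and $R_o(\vv)=\max_{i,l}\rh_o(v_i,v_l)$.

\begin{proposition}\label{prop:norms}
There is an $L_0$ such that, with $[T]=[T]_{L_0}$, the following hold for all $o\in G$, $\eps>0$, $\kappa>\omega$, and $n\ge1$.

{\rm(a)} $[TT']_L\le C_L\bigl([T]_{L+2}\|T'\|+\|T\|\,[T']_{L+2}\bigr)$ for every $L\ge0$.

{\rm(b)} The matrix with entries $\rh_o(v,w)^\eps\,|T|(v,w)$ has norm at most $C_\eps[T]$.

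{\rm(c)} $\displaystyle\sum_{\vv\in G^{n+1}}R_o(\vv)^\kappa\prod_{i=0}^n\rh_o(v_{i-1},v_i)^\eps\,|T_i|(v_{i-1},v_i)\le C_{\eps,\kappa,n}\prod_{i=0}^n[T_i]$.
\end{proposition}

\begin{proof}
(a) Fix a large $t=t(L)$ and group the points $v$ with $d(o,v)>t$ according to the value of $\gamma_{o,v}(t)$. This splits $G$ into at most $C_L$ cells, each of which is a singleton or has $\rh_o$-diameter at most $e^{-L}/6$. Suppose the cells $A,B$ contain points $v,w$ with $\rh_o(v,w)\ge e^{-L}$, and let $U=\{z\colon\rh_o(v,z)\ge e^{-L}/2\}$. Then $\rh_o\ge e^{-L}/3$ on $A\times U$ and on $U^c\times B$. It remains to use
\[
\|1_ATT'1_B\|_2\le\|1_AT1_U\|_2\|T'\|+\|T\|\,\|1_{U^c}T'1_B\|_2 .
\]

(b) Let $T^{(j)}$ be the part of $|T|$ on which $j\le(v|w)_o<j+1$, and put $p(v)=\gamma_{o,v}(j)$. On the support of $T^{(j)}$ we have $d(p(v),p(w))\le C$ and $(v|w)_{p(v)}\le L_0$, with constants independent of $j$. Split $T^{(j)}$ into blocks according to the values of $p$. Each block row and block column has boundedly many nonzero blocks, there are $O(e^{\omega j})$ of them in all, and each has Hilbert--Schmidt norm at most $[T]$. Therefore
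\begin{equation}\label{eq:levels}
\|T^{(j)}\|\le C[T],\qquad\|T^{(j)}\|_2\le Ce^{\omega j/2}[T].
\end{equation}
Summing the first bound with the weights $e^{-\eps j}$ gives (b).

(c) Decompose every $|T_i|$ into the parts $T_i^{(j_i)}$, and let $j'\le j''$ be the two smallest of the levels $j_i$. If the edge with level $j'$ is removed from the cycle $v_0,\dots,v_n$, the other edges still connect all vertices. Hence $R_o(\vv)\le ne^{-j''}$. We apply the Hilbert--Schmidt bound in \eqref{eq:levels} to these two factors and the norm bound to the others, and get $\Tr\prod T_i^{(j_i)}\le Ce^{\omega j''}\prod[T_i]$. Since $\kappa>\omega$, the weights $e^{-\eps j_i}$ make the sum over all levels converge.
\end{proof}

A function on a power of $G$ is \emph{invariant} if it is unchanged by simultaneous left translations. An invariant function $\Psi(o;\vv)$ on $G\times G^{n+1}$ is a \emph{density} if, for some $\kappa>\omega$, $0<\eps\le1$, and $C$,
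\begin{align}
|\Psi(o;\vv)|&\le CR_o(\vv)^\kappa,\label{eq:D1}\\
|\Psi(o;\vv)-\Psi(o;\vv')|&\le C\rh_o(v_i,v_i')^\eps\quad\text{if $\vv,\vv'$ differ only in position $i$.}\label{eq:D2}
\end{align}
We then call $\psi(\vv)=\sum_o\Psi(o;\vv)$ a \emph{regular kernel of order $n$}. Densities are stable under all substitutions of the variables $v_i$: permuting them, identifying them, and adding dummy ones. Constant kernels are regular, since the Kronecker symbol $\delta_{o,v_0}$ is a density.

We often combine upper bounds by taking a weighted geometric mean. For example, a quantity that is $O(R_o^\kappa)$ and also $O(b_i)$ for finitely many $b_i\le1$ is $O(R_o^{\kappa'}\prod b_i^{\eps'})$ with some $\kappa'>\omega$ and $\eps'>0$.

Let $\cA_m$ be the algebra of Laurent operators with $\sum_g\|x_g\|_2\,e^{t|g|}<\infty$ for all $t$. It contains the exponentials of all symbols. A regular kernel defines a multilinear form on $\cA_m$ by
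\begin{equation}\label{eq:form}
\psi(x_0,\dots,x_n)=\sum_{\vv\colon v_0=1}\psi(\vv)\tr\prod_{i=0}^nx_i(v_{i-1},v_i)
=\sum_{\vv}\Psi(1;\vv)\tr\prod_{i=0}^nx_i(v_{i-1},v_i).
\end{equation}
The sums converge absolutely by \eqref{eq:sum}, and they are equal by invariance.

\begin{proposition}\label{prop:bounded}
Let $\psi$ be a regular kernel of order $n\ge1$. If $x_i\in\cA_m$, $\|x_i\|\le2$, and $\|x_i\|_{1/2}\le\delta\le1$ for all $i$, then $|\psi(x_0,\dots,x_n)|\le C_\psi\delta^2$.
\end{proposition}

\begin{proof}
Call a density of order $l$ \emph{normalized} if it vanishes whenever $v_{i-1}=v_i$ for some $1\le i\le l$. No condition is imposed at $v_l=v_0$. If $\Psi$ has this property for all $i<j$, then $\Psi-\Psi|_{v_j:=v_{j-1}}$ has it for all $i\le j$, and the subtracted term has fewer variables. By induction, $\Psi$ is a finite sum of normalized densities evaluated at subtuples of $\vv$. In \eqref{eq:form}, summation over an absent variable multiplies the two adjacent operators. So it suffices to estimate a normalized form of order $l$ at operators $y_0,\dots,y_l$ that are products of the $x_i$. By Proposition~\ref{prop:norms}(a), $\|y_i\|\le C$ and $[y_i]_L\le C_L\delta$.

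If $l=0$, the form is a constant times $\tau(x_0\cdots x_n)$, which is $O(\delta^2)$ by the Cauchy--Schwarz inequality. Let $l\ge1$. We omit the base point $1$ and write $r_i=\rh(v_{i-1},v_i)$. By \eqref{eq:D2}, $|\Psi|\le Cr_i^\eps$ for $1\le i\le l$. If $l=1$, then $r_0=r_1$, and Proposition~\ref{prop:norms}(c) gives the bound $C\delta^2$.

For $l\ge2$ we have to gain a power of $r_0$. Put $r'=\rh(v_{l-1},v_0)$ and, for a small $\theta>0$,
\[
\Psi'=\Psi(v_0,\dots,v_{l-1},v_0),\qquad\Psi''=(r')^{-\theta}\Psi'.
\]
Since $|\Psi'|\le C(r')^\eps$, we have $|\Psi''|\le C|\Psi'|^{1-\theta/\eps}$. Thus, up to constants, $\Psi''$ is bounded by $R(v_0,\dots,v_{l-1})^{\kappa'}$ with $\kappa'>\omega$, and by a positive power of each of $r_1,\dots,r_{l-1},r'$. The function $\Psi-r_l^\theta\Psi''$ is therefore bounded by $R(\vv)^{\kappa'}$ and by powers of $r_1,\dots,r_l$. It is also bounded by
\[
|\Psi-\Psi'|+|\Psi''|\,\bigl|(r')^\theta-r_l^\theta\bigr|\le Cr_0^\theta .
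\]
By Proposition~\ref{prop:norms}(c), it contributes $O(\delta^{l+1})$.

In the contribution of $r_l^\theta\Psi''$ we first sum over $v_l$. This produces the operator $Y=\tilde y_l\,y_0$, where $\tilde y_l(v,w)=\rh(v,w)^\theta y_l(v,w)$. Parts (a) and (b) of Proposition~\ref{prop:norms} give $[Y]\le C\delta$. Part (c), applied to $\Psi''$ and $Y,y_1,\dots,y_{l-1}$, bounds this contribution by $C\delta^l$.
\end{proof}

\section{Cohomology of regular kernels}\label{sec:cohom}

Let $\Lambda_n$ be the $(n+1)$st exterior power of the vector space with basis $G$. It is spanned by the simplices $\si=o_0\wedge\dots\wedge o_n$, and $\partial$ denotes the simplicial boundary. For a simplex of bounded diameter, $\rh_\si$ and $R_\si$ refer to any of its vertices; the choice affects only constants.

A linear map $P$ of $\Lambda_0$ that preserves the sum of the coefficients induces a chain map $\Lambda P$. For two such maps, let $\Pi(P,P')$ be the antisymmetrization of
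\[
(o_0,\dots,o_n)\mapsto\sum_i(-1)^iPo_0\wedge\dots\wedge Po_i\wedge P'o_i\wedge\dots\wedge P'o_n .
\]
This is the prism operator: $\partial\Pi+\Pi\partial=\Lambda P'-\Lambda P$.

An equivariant function $z(\vv)=\sum_\si z_\si(\vv)\si$ with values in some $\Lambda_l$ is \emph{local} if it has two properties. First, only simplices of bounded diameter within bounded distance of $\bigcup_{i,j}[v_i,v_j]$ occur. Second, the coefficients $z_\si$ are uniformly bounded and satisfy \eqref{eq:D2} with $\rh_\si$ in place of $\rh_o$.

\begin{proposition}\label{prop:straight}
There is an equivariant chain map $s\colon\Lambda_*\to\Lambda_*$, equal to the identity on $\Lambda_0$, such that $\vv\mapsto s(v_0\wedge\dots\wedge v_n)$ is local for each $n$.
\end{proposition}

\begin{proof}
\emph{Degree one.} For $0\le t\le d(v,w)$, let $\mu_t\in\Lambda_0$ be the probability vector proportional to
\[
\sum_p\chi((v|w)_p)\,\chi(d(v,p)-t)\,p .
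\]
The point $\gamma_{v,w}(t)$ has weight $1$ in this sum, and all other terms lie within bounded distance of it. Put $\mu_t=v$ for $t<0$ and $\mu_t=w$ for $t>d(v,w)$. Then the chain $\int_\bR\mu_t\wedge\mu_{t+1}\,dt$ has boundary $w-v$, bounded coefficients, and the required support.

Consider the coefficient of an edge with vertex $o$. To check \eqref{eq:D2} we may assume that $v$ or $w$ is moved by a small $\rh_o$-distance and that $(v|w)_o$ is bounded. Only bounded values of $t'=t-d(v,o)$ contribute. The integrand is determined by the functions \eqref{eq:lip} for $p$ near $o$, on which it depends in a Lipschitz manner, and by the position of $t'$ and $t'+1$ relative to the thresholds
\[
-d(v,o)\quad\text{and}\quad d(o,w)-2(v|w)_o .
\]
If $v$ is moved, then it is far from $o$. So the first threshold is out of range, while the second changes by $O(\rh_o(v,v'))$. If $w$ is moved, the second threshold is out of range and the first is unchanged. Hence the chain is local. Its antisymmetrization is $s(v\wedge w)$.

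\emph{Cones.} For $p\in G$ let $f_j(o)=\gamma_{p,o}(\min(j,d(p,o)))$ and $h_p=\sum_{j\ge0}\Pi(f_j,f_{j+1})$. Then $\partial h_p+h_p\partial=I$ in positive degrees. If $\si$ has bounded diameter, then $h_p\si$ consists of simplices of bounded diameter near a rough geodesic from $p$ to $\si$, and its $\ell^1$ norm is $O(1+d(p,\si))$.

\emph{Degree $n\ge2$.} By induction, $z(\vv)=s\partial(v_0\wedge\dots\wedge v_n)$ is a local cycle. It is alternating in $\vv$, so \eqref{eq:D2} gives $|z_\si(\vv)|\le C\rh_\si(v_i,v_j)^\eps$ for all $i\ne j$. Let $\nu(\vv)=(\nu_p(\vv))_p$ be the probability vector proportional to $\prod_{0\le i<j\le2}\chi((v_i|v_j)_p)$. A center of the triangle $v_0v_1v_2$ has weight $1$.

Suppose the three products $(v_i|v_j)_p$ are bounded. Then, for any $o$, at most one of the three numbers $(o|v_i)_p$ is large. For the other two indices,
\begin{equation}\label{eq:center}
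(v_i|v_j)_o=d(o,p)-(o|v_i)_p-(o|v_j)_p+(v_i|v_j)_p\ge d(o,p)-C.
\end{equation}
Consequently $\nu(\vv)$ has support of bounded diameter, and $\nu_p$ is Lipschitz at $p$ in each variable. Put
\[
\tilde s(\vv)=\sum_{p,\si}\nu_p(\vv)\,z_\si(\vv)\,h_p\si .
\]
Then $\partial\tilde s=z$, and $\tilde s$ has the required support because $\bigcup[v_i,v_j]$ is quasiconvex.

There are $O(1+t)$ nonzero terms with $d(p,\si)\le t$. A term with $d(p,\si)=t$ satisfies $|\nu_pz_\si|\le Ce^{-\eps t}$, by \eqref{eq:center}. So the coefficients of $\tilde s$ are bounded. If such a term contributes to a simplex $\si'$, then $p$ and $\si$ lie within distance $t+C$ of $\si'$. Replacing $v_i$ by $v_i'$ therefore changes $\nu_pz_\si$ by at most
\[
C\min\bigl(e^{-\eps t},\,e^{\eps t}\rh_{\si'}(v_i,v_i')^\eps\bigr)\le Ce^{-\eps t/3}\rh_{\si'}(v_i,v_i')^{\eps/3}.
\]
Summing over the terms, we see that $\tilde s$ is local. We take its antisymmetrization as $s$.
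\end{proof}

Let $\cI^n$ be the space of all invariant functions on $G^{n+1}$, and let $\cR^n$ be the subspace of regular kernels. Under \eqref{eq:form}, the differential
\[
b\psi(v_0,\dots,v_{n+1})=\sum_i(-1)^i\psi(v_0,\dots,\widehat{v_i},\dots,v_{n+1})
\]
is the Hochschild coboundary. A kernel of order $n$ is \emph{cyclic} if a cyclic shift of its variables multiplies it by $(-1)^n$. The associated form is then cyclic too.

\begin{proposition}\label{prop:compare}
If a regular kernel is the coboundary of an invariant cyclic kernel, then it is the coboundary of a regular cyclic kernel.
\end{proposition}

\begin{proof}
The inclusion $\cR^*\subset\cI^*$ is a map of cocyclic vector spaces. By Connes' long exact sequence and the five lemma, such a map is an isomorphism in cyclic cohomology if it is one in $b$-cohomology; see \cite[Chapter~2]{Lo}. Antisymmetrization is homotopic to the identity through finite linear combinations of substitutions. So it suffices to compare the alternating subcomplexes.

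If $\varphi$ is invariant and alternating, then it is bounded on simplices of bounded diameter. Thus $\varphi\circ s$ is regular: a density is obtained by distributing each term $s_\si(\vv)\varphi(\si)$ equally among the vertices of $\si$. On ordered tuples define
\[
J(v_0,\dots,v_n)=\sum_{j=0}^{n-1}(-1)^jv_0\wedge\dots\wedge v_j\wedge s(v_j\wedge\dots\wedge v_n).
\]
This is again a prism formula, whose term with $j=n$ vanishes, and $\partial J+J\partial=s-I$. Hence each invariant alternating cocycle $\psi$ satisfies
\[
\psi=\psi\circ s-b(\psi\circ J).
\]
This proves surjectivity. If $\psi=b\varphi$, then $\psi=b(\varphi\circ s-\psi\circ J)$. So injectivity follows once we know that $\psi\circ J$ is regular for regular $\psi$.

The kernel $\psi\circ J$ is a sum of terms $\pm s_\si(v_j,\dots,v_n)\,\psi(v_0,\dots,v_j,\si)$, in which $\si$ has at least two vertices. Choose an alternating density $\Psi$ for $\psi$. Applying \eqref{eq:D2} to two vertices of $\si$, we get
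\[
|\Psi(o;v_0,\dots,v_j,\si)|\le Ce^{-\eps d(o,\si)} .
\]
Together with \eqref{eq:D1} and \eqref{eq:sum}, this shows that $\psi(v_0,\dots,v_j,\si)$ is bounded. When $v_i$ is replaced by $v_i'$, the change of $\Psi$ is in addition at most $Ce^{\eps d(o,\si)}\rh_\si(v_i,v_i')^\eps$. We give this bound a sufficiently small weight in the geometric mean and use \eqref{eq:sum} again. It follows that $\psi(v_0,\dots,v_j,\si)$ satisfies \eqref{eq:D2} with $\rh_\si$ and a smaller exponent. Since $s$ is local, $\psi\circ J$ is regular.
\end{proof}

\section{A Fredholm module with regular character}\label{sec:module}

Let $\cC_*\subset\Lambda_*$ be the chain complex of a contractible Rips complex of $G$; see \cite[III.$\Gamma$.3]{BH}. It is spanned by the simplices whose diameter in the word metric does not exceed a fixed number. We put $\partial=0$ on $\cC_0$. The stabilizers of simplices are finite, so induction on the degree gives an equivariant chain retraction $\zeta\colon\Lambda_*\to\cC_*$. Let $\cH=\cH^+\oplus\cH^-$ be the $\ell^2$ completion of $\cC_*$, split into even and odd degrees. Let $E_v$ be the projection that sends each vertex to $v$ and vanishes in positive degrees.

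From now on $d(v,\si)=\max_{o\in\si}d(v,o)$, while $d(\si,\si')$, $\rh_\si$, and $\Lip_\si$ refer to one chosen vertex in each simplex. Fix an integer $k$ with $2k-1>\omega$, and put $\beta=4k+4$. The equivariant families $A=(A_v)_{v\in G}$ of matrices indexed by the simplices, with finite norm
\[
\|A\|_\cB=\sup_\si\sum_{\si'}\Bigl(e^{(\beta+1)d(\si,\si')}\sup_v|A_v(\si,\si')|+e^{\beta d(\si,\si')}\Lip_\si A_\bullet(\si,\si')\Bigr),
\]
form a Banach algebra $\cB$. Its elements act boundedly on $\cH$ by Schur's test. For $\xi>0$ let $W_v\si=e^{\xi d(v,\si)}\si$ and $\hat A_v=W_vA_vW_v^{-1}$.

\begin{proposition}\label{prop:contraction}
If $\xi$ is large, then $\hat\partial,\hat E\in\cB$, and there is an $H\in\cB$ of degree $1$ with
\[
\hat\partial H+H\hat\partial=I-\hat E,\qquad H^2=H\hat E=\hat EH=0 .
\]
\end{proposition}

\begin{proof}
Take a large $\ell$. If $d(o,v)\le\ell$, put $P_vo=v$. Otherwise let $P_vo$ be the probability vector proportional to $\sum_p\chi(d(o,p)-\ell)\,\chi((o|v)_p)\,p$. By \eqref{eq:lip}, the coefficients of $P_vo$ are Lipschitz at $o$ as functions of $v$; note that $\rh_o(v,v')\ge e^{-\ell}$ if $d(o,v)\le\ell$. The families
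\[
\Phi_v=\zeta\circ\Lambda P_v,\qquad B_v=\zeta\circ\Pi(P_v,I)
\]
on $\cC_*$ are banded, belong to $\cB$, and satisfy $\partial B+B\partial=I-\Phi$ and $\Phi E=E\Phi=E$.

The vector $P_vo$ is supported near $\gamma_{v,o}(\max(d(v,o)-\ell,0))$, within a distance independent of $\ell$. Hence the simplices occurring in $(\Lambda P_v)\si$ have diameter bounded independently of $\ell$, and $\zeta$ moves them by a distance bounded independently of $\ell$. If $d(v,\si)\le\ell$, then $\Phi_v\si=E_v\si$. So we can fix $\ell$ such that every simplex in $(\Phi_v-E_v)\si$ is closer to $v$ than $\si$ by at least $1$.

By \eqref{eq:lip}, $\hat\partial$, $\hat B$, and $\hat\Phi$ lie in $\cB$. Inside a fixed band, the entries of $\hat\Phi-\hat E$ and their Lipschitz constants are $O((1+\xi)e^{-\xi})$. Outside this band only $\hat E$ contributes, and both quantities are at most $e^{-\xi d(\si,\si')}$. Thus $\|\hat\Phi-\hat E\|_\cB<1$ for large $\xi$. The element $S=(I-\hat\Phi+\hat E)^{-1}$ of $\cB$ commutes with $\hat\partial$ and satisfies $(I-\hat\Phi)S=I-\hat E$. Therefore $H_1=(I-\hat E)\hat BS(I-\hat E)$ satisfies $\hat\partial H_1+H_1\hat\partial=I-\hat E$. Then $H_1^2$ commutes with $\hat\partial$, and $H=H_1\hat\partial H_1$ has all the stated properties.
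\end{proof}

Fix such a $\xi$ and put $D=\hat\partial+H$. This family is odd, and $D^2=I-\hat E$ is the identity on $\cH^-$. Regard $D$ as a block diagonal operator on $\ell^2(G,\bC^m\otimes\cH)$. On $\ell^2(G,\bC^m\otimes\cH^+)$ we obtain two homomorphisms of $\cA_m$, the second one not unital:
\[
\pi(x)=x\otimes I,\qquad\pi'(x)=D(x\otimes I)D .
\]
Their difference $q(x)=\pi(x)-\pi'(x)$ has the entries $x(v,w)\otimes K(v,w)$, where
\[
K(v,w)=I-D_vD_w=\hat E_v+D_v(D_v-D_w)\quad\text{on }\cH^+.
\]
Since $D\in\cB$, and since $\hat E_v$ has only the row $\si=v$, in which $\rh_\si(v,w)=1$, we have
\begin{equation}\label{eq:K}
|K(v,w)(\si,\si')|\le Ce^{-\beta d(\si,\si')}\rh_\si(v,w).
\end{equation}
The equivariant operators carry the semifinite trace $\Tr_GT=\Tr T(1,1)$. We write $\|\cdot\|_{G,p}$ for the corresponding $L^p$ norm.

\begin{proposition}\label{prop:character}
The kernel $c(\vv)=\Tr\prod_{i=0}^{2k}K(v_{i-1},v_i)$ is regular and cyclic, and its form is $\Tr_G\bigl(q(x_0)\cdots q(x_{2k})\bigr)$. Moreover,
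\begin{equation}\label{eq:q}
\|q(x)\|+\|q(x)\|_{G,2k}\le C\|x\|_{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
In \eqref{eq:K}, changing the base point from $\si'$ to $\si$ costs a factor $e^{d(\si,\si')}$. Since $\beta-2k>\omega$, the diagonal entry of $\prod_iK(v_{i-1},v_i)$ at $\si$ is
\[
O\Bigl(\prod_i\rh_\si(v_{i-1},v_i)\Bigr)=O\bigl(R_\si(\vv)^{2k+1}\bigr).
\]
This entry is Lipschitz at $\si$ in each $v_i$, because it is an entry of a polynomial in the $D_{v_i}$. Distributing it equally among the vertices of $\si$ gives a density. Cyclicity and the formula for the form are immediate.

Write $q(x)$ as a block matrix indexed by the simplices. By \eqref{eq:K} and Proposition~\ref{prop:norms}(b), the block $(\si,\si')$ has norm at most $Ce^{-\beta d(\si,\si')}\|x\|_{1/2}$. Schur's test gives the first bound in \eqref{eq:q}. For the second, expand $\Tr_G(q(x)^*q(x))^k$ and estimate the diagonal entries as above. By invariance, the result is at most a constant times the sum in Proposition~\ref{prop:norms}(c), with $2k$ operators equal to $x$ or $x^*$, $\kappa=2k-1$, and $\eps=1/(2k)$.
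\end{proof}

\begin{proposition}\label{prop:transgression}
There is a regular cyclic kernel $\psi$ of order $2k-1$ with $c=1+b\psi$. In other words,
\begin{equation}\label{eq:transgression}
\Tr_G\bigl(q(x_0)\cdots q(x_{2k})\bigr)=\tau(x_0\cdots x_{2k})+b\psi(x_0,\dots,x_{2k})\qquad(x_i\in\cA_m).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:compare}, it is enough to find any invariant cyclic primitive of $c-1$. No growth estimate is needed, and we may work with $x_i\in\bC G$.

For $0\le\theta\le1$, replace $x\otimes I$ by $W^\theta(x\otimes I)W^{-\theta}$ in the definitions of $\pi,\pi',q,c$. The new operator has the entries $x(v,w)\Gamma^\theta$, where $\Gamma=W_vW_w^{-1}$ is diagonal, bounded, and invertible. The entries of $q_\theta(x)$ are $x(v,w)$ times
\begin{equation}\label{eq:Ktheta}
\Gamma^\theta K(v,w)+[\Gamma^\theta,D_v]D_w .
\end{equation}
For fixed $v,w$, the function $o\mapsto d(o,v)-d(o,w)$ is Lipschitz at $v$, by \eqref{eq:lip}. So the diagonal entries of $\Gamma^\theta$ at $\si$ and $\si'$ differ by at most $C_{v,w}e^{d(\si,\si')-d(v,\si)}$. Hence \eqref{eq:Ktheta} is the product of $\operatorname{diag}(e^{-d(v,\si)})$ and a bounded operator, and the same is true of its derivatives in $\theta$. It is therefore a smooth function of $\theta$ with values in the Schatten class of exponent $2k-1>\omega$.

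We now use the standard homotopy argument of \cite{Co}. We drop the index $\theta$, denote $d/d\theta$ by a dot, and set $\bar\pi=(\pi+\pi')/2$. Then
\[
q(xy)=\bar\pi(x)q(y)+q(x)\bar\pi(y),\qquad\bar\pi(xy)=\bar\pi(x)\bar\pi(y)+\tfrac14q(x)q(y).
\]
The form
\[
\varphi(x_0,\dots,x_{2k-1})=\sum_i(-1)^i\Tr_G\bigl(q(x_0)\cdots q(x_{i-1})\,\dot{\bar\pi}(x_i)\,q(x_{i+1})\cdots q(x_{2k-1})\bigr)
\]
is given by an invariant cyclic kernel. In $b\varphi$, each term with a factor $\bar\pi(x_j)$ occurs twice with opposite signs, once from merging $x_j$ with each of its neighbors. The remaining terms add up to $\dot c/2$. Thus $c_1-c_0$ is the coboundary of an invariant cyclic kernel.

It remains to show that $c_1=1$. The operator $A=W(x\otimes I)W^{-1}$ commutes with $\hat\partial$ and preserves degrees. The idempotents $p_0=\hat E$, $p_1=\hat\partial H$, $p_2=H\hat\partial$ are complementary. We have $p_2Ap_1=0$, and also $p_0Ap_2=0$ because $p_2$ vanishes in degree zero. Since $DAD=Ap_1+p_2A+HAH$, it follows that
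\[
q_1(x)=p_0Ap_0+p_1Ap_0+p_1Ap_2-p_2HAHp_1 .
\]
In the trace of a product of an odd number of such operators, only the product of the blocks $p_0Ap_0$ survives. The range of $\hat E_w$ is spanned by the vertex $w$, and $\hat E_vW_vW_w^{-1}w=v$. Hence $c_1(x_0,\dots,x_{2k})=\tau(x_0\cdots x_{2k})$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We need two published facts.

The first is that $\tau$ maps $K_0(C^*_rG)$ into $N^{-1}\bZ$ for some positive integer $N$, with $N=1$ if $G$ is torsion-free. For the torsion-free case see \cite{MY,Pu}. In general, the Baum--Connes assembly map of a hyperbolic group is bijective \cite{MY}. Its domain is finitely generated, because there is a finite model for proper actions \cite{MS}, and $\tau$ is rational on its image \cite{Lu}.

The second is that, for a piecewise $C^1$ loop $Y_t$ of invertible matrices over $C^*_rG$, the number $\frac1{2\pi i}\oint\tau(Y_t^{-1}\dot Y_t)\,dt$ is the trace of a $K_0$ class \cite{HS}. Hence it belongs to $N^{-1}\bZ$.

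\begin{proposition}\label{prop:unitary}
If $x\in M_m(\bC G)$ is Hermitian and $u=e^{2\pi ix}$, then
\[
\dist\bigl(\tau(x),N^{-1}\bZ\bigr)\le C\bigl(\|u-I\|_{L^1(\tau)}+\|u-I\|_{1/2}^2\bigr),
\]
where $C$ depends only on $G$.
\end{proposition}

\begin{proof}
We may assume that $\delta=\|u-I\|_{1/2}$ is small. Put $u_t=e^{2\pi itx}$, $z=u_t^{-1}\dot u_t=2\pi ix$, and $\Omega(\alpha)=(2-\alpha-\alpha^{-1})^k$. The constant term of $\Omega$ is $\binom{2k}k$. We evaluate \eqref{eq:transgression} at
\[
(z,\,u_t^{-1}-I,\,u_t-I,\,\dots,\,u_t^{-1}-I,\,u_t-I)
\]
and integrate its three terms over $0\le t\le1$.

\emph{First step: the trace term.} Since $(u_t^{-1}-I)(u_t-I)=2I-u_t-u_t^{-1}$, this term is $2\pi i\,\tau(f(x))$, where $f(\la)=\int_0^\la\Omega(e^{2\pi is})\,ds$. The function $f(\la)-\binom{2k}k\la$ is a trigonometric polynomial that vanishes at the integers. So the term equals
\[
2\pi i\tbinom{2k}k\tau(x)+O\bigl(\|u-I\|_{L^1(\tau)}\bigr).
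\]

\emph{Second step: the coboundary term.} Adjoin a new unit $\mathbf 1$ to $\cA_m$, and extend cyclic forms by zero whenever an argument is $\mathbf 1$. This extension commutes with $b$. Let $\tilde u=\mathbf 1+(u_t-I)$. In $b\psi(z,\tilde u^{-1},\tilde u,\dots,\tilde u^{-1},\tilde u)$ only the first and last terms survive. By cyclicity they add up to
\[
\psi(z\tilde u^{-1},\tilde u,\dots,\tilde u^{-1},\tilde u)+\psi(\tilde uz,\tilde u^{-1},\dots,\tilde u,\tilde u^{-1})
=-\frac1k\,\frac d{dt}\,\psi(\tilde u^{-1},\tilde u,\dots,\tilde u^{-1},\tilde u).
\]
The integral is thus $-k^{-1}\psi(u^*-I,u-I,\dots,u^*-I,u-I)$. It involves only the endpoint $t=1$, and it is $O(\delta^2)$ by Proposition~\ref{prop:bounded}.

\emph{Third step: the character term.} The operators $U=I+\pi(u_t-I)$ and $U'=I+\pi'(u_t-I)$ are invertible, with uniformly bounded inverses. Put $Y_t=(U')^{-1}U$. Then
\[
q(u_t^{-1}-I)\,q(u_t-I)=2I-Y_t-Y_t^{-1},\qquad q(z)=U^{-1}\dot U-(U')^{-1}\dot U',
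\]
and $Y_t^{-1}\dot Y_t=U^{-1}\dot U-Y_t^{-1}(U')^{-1}\dot U'\,Y_t$. By the trace property, the character term is
\begin{equation}\label{eq:loop}
\int\Tr_G\bigl(Y_t^{-1}\dot Y_t\,\Omega(Y_t)\bigr)\,dt .
\end{equation}
We have $Y_0=I$ and $Y_1-I=(U')^{-1}q(u-I)$. By \eqref{eq:q}, the latter is $O(\delta)$ both in the operator norm and in $\|\cdot\|_{G,2k}$. So the segment from $Y_1$ to $I$ consists of invertible operators. Since $\Omega$ has a zero of order $2k$ at $1$, appending this segment changes \eqref{eq:loop} by $O(\delta^{2k+1})$.

We claim that the integral over the resulting loop lies in $2\pi i\binom{2k}kN^{-1}\bZ$. Translating the fiber over $v$ by $v^{-1}$ turns equivariant operators into Laurent operators with operator coefficients. By \eqref{eq:K}, $K(1,g)$ is compact, and its Schatten norm of exponent $2k$ grows at most exponentially in $|g|$. Hence $Y_t-I$ is a piecewise $C^1$ loop in the tensor product of $C^*_rG$ with the compact operators on $\bC^m\otimes\cH^+$, and it is continuous in $\|\cdot\|_{G,2k}$.

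Let $P_n$ be finite rank projections increasing to the identity of $\bC^m\otimes\cH^+$. The loops $I+P_n(Y_t-I)P_n$ converge to $Y_t$ uniformly in the operator norm, together with their derivatives, and the differences tend to zero uniformly in $\|\cdot\|_{G,2k}$. So their integrals \eqref{eq:loop} converge to that of $Y_t$. For large $n$ they are loops of invertible finite matrices over $C^*_rG$. For such loops the nonconstant terms of $\Omega$ contribute total derivatives, and the constant term contributes an element of $2\pi i\binom{2k}kN^{-1}\bZ$. This set is closed, which proves the claim.

Comparing the three terms gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Write $e^{2\pi i\la}-1=(\la-\la^2)\sum_{j\ge0}c_j\la^j$, where the series is an entire function. The symbol $x^j(x-x^2)$ has degree at most $(j+2)r$, and the square of its $L^2(\tau)$ norm is at most $\tau(x-x^2)$. Therefore
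\[
\|u-I\|_{1/2}\le\sum_j|c_j|\sqrt{1+(j+2)r}\;\tau(x-x^2)^{1/2}\le C\bigl(r\,\tau(x-x^2)\bigr)^{1/2}.
\]
Also $\|u-I\|_{L^1(\tau)}\le C\tau(x-x^2)$. Now apply Proposition~\ref{prop:unitary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
By scaling we may assume that $\|a\|=1$. Let $F=F_a$ have a finite derivative at $\la$. If $|\la|\ge1$, then $F(\la)\in\{0,m\}$, so suppose $|\la|<1$. Convolve the function $\phi\mapsto1_{(-\infty,\la]}(\cos\phi)$ with Jackson's kernel, the normalized fourth power of $\sin(n\phi/2)/\sin(\phi/2)$. This gives a polynomial $f_n$ of degree at most $2n$ such that, on $[-1,1]$,
\[
0\le f_n\le1,\qquad|f_n(t)-1_{(-\infty,\la]}(t)|\le C(1+n|t-\la|)^{-3}.
\]
For $x=f_n(a)$, both $|\tau(x)-F(\la)|$ and $\tau(x-x^2)$ are bounded by the $\mu_a$-integral of the right-hand side. Theorem~\ref{thm:trace} yields
\[
\dist\bigl(F(\la),N^{-1}\bZ\bigr)\le Cr\int\frac{n\,d\mu_a(t)}{(1+n|t-\la|)^3}.
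\]
Integration by parts shows that the integral tends to $F'(\la)$ as $n\to\infty$. This proves \eqref{eq:density}.

Since $F$ is monotone, each of the sets
\[
\{\la\colon F(\la)=j/N\},\qquad\{\la\colon j/N<F(\la)<(j+1)/N\}
\]
is an interval, possibly empty or degenerate. The interiors of the former lie in the resolvent set. On the latter, $F'>0$ almost everywhere. So the spectrum is the union of finitely many points and of the closures of the non-degenerate intervals of the second kind. These closures form the support of the absolutely continuous part of $\mu_a$. As $\tau$ is faithful, $\mu_a$ has the same null sets as the spectral resolution of $a$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
For $Q_a(p)<\la<Q_a(q)$ we have $p\le F_a(\la)<q$. By \eqref{eq:density} with $m=N=1$, the increasing function $\log(F_a/(1-F_a))$ has derivative at least $(Cr\|a\|)^{-1}$ almost everywhere on this interval. The increment of an increasing function dominates the integral of its derivative, and \eqref{eq:logit} follows.

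The assumption on $\nu$ gives $Q_a(p-\eta)-\eta\le Q_\nu(p)\le Q_a(p+\eta)+\eta$. If $2\eta\le p\le1-2\eta$ and $|s-p|\le\eta$, then $s(1-s)\ge p(1-p)/2$. Hence \eqref{eq:logit} implies \eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
After adding a constant to $V$, we may assume that $\cL\ge I$. A bounded fundamental domain $X_0$ identifies $L^2(X)$ with $\ell^2(G)\otimes L^2(X_0)$, and the trace over $X_0$ with $\tau$. The function $\tilde F(s)=F(s^2)$, $s>0$, grows at most polynomially, by the short time bound for the heat kernel on the diagonal.

Let $\phi$ be an even, nonnegative Schwartz function with integral $1$ whose Fourier transform is supported in $[-1,1]$. Let $s>0$ be a point where $\tilde F$ has a finite derivative, and put
\[
f_n=1_{[-s,s]}*\bigl(n\phi(n\,\cdot)\bigr),\qquad x=f_n(\sqrt{\cL}).
\]
Then $0\le x\le I$ and $\tau(x)<\infty$. By the finite propagation speed of the wave equation \cite{CGT}, the kernel of $x$ vanishes at distances greater than $n$. So $x$ is a Laurent operator of degree at most $Cn$, with operator coefficients.

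Compress the coefficients by finite rank projections increasing to the identity of $L^2(X_0)$. The resulting symbols $x_m$ satisfy $0\le x_m\le I$, $\tau(x_m)\to\tau(x)$, and $\tau(x_m^2)\to\tau(x^2)$. The constant in \eqref{eq:trace} is independent of $m$, so \eqref{eq:trace} holds for $x$. For $t\ge0$ and every $l$ we have $|f_n(t)-1_{[0,s]}(t)|\le C_l(1+n|t-s|)^{-l}$. Fixing a large $l$ and letting $n\to\infty$, we obtain
\[
\dist\bigl(\tilde F(s),N^{-1}\bZ\bigr)\le C\tilde F'(s)=2Cs\,F'(s^2).
\]
This is the asserted inequality. The description of the absolutely continuous spectrum follows as in the proof of Theorem~\ref{thm:density}, the family of intervals now being locally finite.

If $\la_0$ were an eigenvalue, it would be simple with a positive eigenfunction. That function would be $G$-invariant, which is impossible in $L^2(X)$ when $G$ is infinite. So $\la_0$ is not isolated in the spectrum, and it is the left endpoint of a segment of absolutely continuous spectrum.
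\end{proof}

\section{Application to circulant-like matrices}\label{sec:appl}

Let $G$ act on a set of $n$ points, by the permutation matrices $P(g)$. For $a\in\bC G$ put $C_n(a)=\sum_ga_gP(g)$. For $G=\bZ$ acting on a cycle, this is the usual circulant. In general these are the weighted adjacency matrices of the finite Schreier graphs of $G$.

\begin{corollary}
Let $G$ be torsion-free and word hyperbolic, and let $a\in\bC G$ be Hermitian. There is a constant $C_a$ with the following property. Suppose $L\ge2$ and that, apart from at most $\theta n$ points, no point is fixed by an element $g$ with $0<|g|\le L$. Put $\eta=\theta+C_aL^{-1}\log L$. Then the increasingly ordered eigenvalues of $C_n(a)$ satisfy
\[
\bigl|\la_j(C_n(a))-Q_a(j/n)\bigr|\le C_a\,\frac{n^2}{j(n-j)}\,\eta\qquad(2\eta\le j/n\le1-2\eta).
\]
\end{corollary}

\begin{proof}
We may assume that $\sum|a_g|=1$ and that $L$ is large. Let $a$ have degree at most $r$. At a non-exceptional point, the spectral measure of $C_n(a)$ has the same moments as $\mu_a$ up to order $L/r$.

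Smooth the step functions as in the proof of Theorem~\ref{thm:density}, but now with the normalized kernel $(\sin(l\phi/2)/\sin(\phi/2))^{2q}$, where $q=\lceil\log L\rceil$ and $l=\lfloor L/(rq)\rfloor$. This kernel has degree at most $L/r$, and its mass outside $|\phi|\le10/l$ is $O(4^{-q})$. Hence the two measures are at L\'evy distance $O(rL^{-1}\log L)$. Averaging over the points, we see that the empirical eigenvalue distribution is within L\'evy distance $\eta$ of $\mu_a$. It remains to apply \eqref{eq:uniform}.
\end{proof}

No assumption on outliers is needed for these inner eigenvalues. The estimate says nothing about the extreme ones, for which a hypothesis on the supports, as in \cite{BBM}, is still required.

\section{Examples inside and outside the hyperbolic world}\label{sec:examples}

\begin{example}
Let $G$ be the fundamental group of a closed orientable surface of genus at least two, and let $a$ be the transition operator of a finitely supported symmetric random walk on $G$ that is not concentrated at the unit. By Theorem~\ref{thm:quantile} the spectrum is a segment, and it is non-degenerate because $a$ is not a multiple of the identity. By Theorem~\ref{thm:density}, $\mu_a$ dominates a positive multiple of Lebesgue measure on every compact subset of the interior of this segment. The same is true for every other torsion-free hyperbolic group, including those with property (T).
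\end{example}

\begin{example}\label{ex:sharp}
Let $G$ be an infinite hyperbolic group and let $g\in G$ have infinite order. Let $f_n$ be the $n$th Jackson mean of the characteristic function of an arc of normalized length $1/(2N)$, and put $x=f_n(g)$. Then $x$ has degree $O(n)$, $0\le x\le I$, $\tau(x)=1/(2N)$, and $\tau(x-x^2)=O(1/n)$. So the factor $r$ in \eqref{eq:trace} cannot be replaced by $o(r)$.
\end{example}

\begin{example}\label{ex:klein}
The Klein bottle group $\langle g,h\mid ghg^{-1}=h^{-1}\rangle$ is torsion-free and contains $\langle g^2,h\rangle\cong\bZ^2$ with index two. The Hermitian elements $g+g^{-1}$ and $i(h-h^{-1})$ anticommute. Their sum $a$ therefore satisfies
\[
a^2=4+g^2+g^{-2}-h^2-h^{-2}.
\]
This corresponds to the function $4+2\cos\phi_1-2\cos2\phi_2$ on the torus, which has range $[0,8]$ and two non-degenerate zeros. The substitution $g\mapsto-g$, $h\mapsto-h$ shows that $\mu_a$ is symmetric. Thus the spectrum is the segment $[-\sqrt8,\sqrt8]$, and the qualitative theorem of \cite{BBM} applies to $\mu_a$. However, $\mu_a[-\eps,\eps]\asymp\eps^2$, and so $Q_a(\frac12+p)\asymp\sqrt p$ as $p\downarrow0$. Connectedness of the spectrum alone does not make the quantile function locally Lipschitz.
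\end{example}

\begin{thebibliography}{99}\small

\bibitem{ABS} Avni, N., Breuer, J., Simon, B.: {\em Periodic Jacobi matrices on trees.} Adv. Math. 370, 107241 (2020).

\bibitem{BEG} Barbarino, G., Ekstr\"om, S.-E., Garoni, C., Meadon, D., Serra-Capizzano, S., Vassalos, P.: {\em From asymptotic distribution and vague convergence to uniform convergence, with numerical applications.} arXiv:2309.03662 (2023).

\bibitem{BBGM} Bogoya, J.M., B\"ottcher, A., Grudsky, S.M., Maximenko, E.A.: {\em Maximum norm versions of the Szeg\H{o} and Avram--Parter theorems for Toeplitz matrices.} J. Approx. Theory 196, 79--100 (2015).

\bibitem{BBM} Bogoya, J.M., B\"ottcher, A., Maximenko, E.A.: {\em From convergence in distribution to uniform convergence.} arXiv:1509.01836 (2015).

\bibitem{BN} Brezis, H., Nirenberg, L.: {\em Degree theory and BMO. Part I: Compact manifolds without boundaries.} Selecta Math. (N.S.) 1, 197--263 (1995).

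\bibitem{BH} Bridson, M.R., Haefliger, A.: {\em Metric Spaces of Non-Positive Curvature.} Springer-Verlag, Berlin (1999).

\bibitem{CP} Cabrera, J.-M., Puschnigg, M.: {\em Finitely summable $\gamma$-elements for word-hyperbolic groups.} Preprint.

\bibitem{CGT} Cheeger, J., Gromov, M., Taylor, M.: {\em Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds.} J. Differential Geom. 17, 15--53 (1982).

\bibitem{Co} Connes, A.: {\em Non-commutative differential geometry.} Publ. Math. IH\'ES 62, 41--144 (1985).

\bibitem{EN} Emerson, H., Nica, B.: {\em K-homological finiteness and hyperbolic groups.} J. Reine Angew. Math. 745, 189--229 (2018).

\bibitem{Go} Gou\"ezel, S.: {\em Local limit theorem for symmetric random walks in Gromov-hyperbolic groups.} J. Amer. Math. Soc. 27, 893--928 (2014).

\bibitem{dlH} Harpe, P. de la: {\em Groupes hyperboliques, alg\`ebres d'op\'erateurs et un th\'eor\`eme de Jolissaint.} C. R. Acad. Sci. Paris S\'er. I 307, 771--774 (1988).

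\bibitem{HS} Harpe, P. de la, Skandalis, G.: {\em D\'eterminant associ\'e \`a une trace sur une alg\`ebre de Banach.} Ann. Inst. Fourier 34, 241--260 (1984).

\bibitem{Laf} Lafforgue, V.: {\em K-th\'eorie bivariante pour les alg\`ebres de Banach et conjecture de Baum--Connes.} Invent. Math. 149, 1--95 (2002).

\bibitem{LL} Ledrappier, F., Lim, S.: {\em Local limit theorem in negative curvature.} Duke Math. J. 170, 1585--1681 (2021).

\bibitem{Lo} Loday, J.-L.: {\em Cyclic Homology.} Second edition, Springer-Verlag, Berlin (1998).

\bibitem{Lu} L\"uck, W.: {\em The relation between the Baum--Connes conjecture and the trace conjecture.} Invent. Math. 149, 123--152 (2002).

\bibitem{MS} Meintrup, D., Schick, T.: {\em A model for the universal space for proper actions of a hyperbolic group.} New York J. Math. 8, 1--7 (2002).

\bibitem{Mi} Mineyev, I.: {\em Straightening and bounded cohomology of hyperbolic groups.} Geom. Funct. Anal. 11, 807--839 (2001).

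\bibitem{MY} Mineyev, I., Yu, G.: {\em The Baum--Connes conjecture for hyperbolic groups.} Invent. Math. 149, 97--122 (2002).

\bibitem{NS} Nica, B., \v{S}pakula, J.: {\em Strong hyperbolicity.} Groups Geom. Dyn. 10, 951--964 (2016).

\bibitem{Pu} Puschnigg, M.: {\em The Kadison--Kaplansky conjecture for word-hyperbolic groups.} Invent. Math. 149, 153--194 (2002).

\bibitem{SchSch} Schumacher, C., Schwarzenberger, F.: {\em Approximation of the integrated density of states on sofic groups.} arXiv:1212.5207 (2012).

\bibitem{ShS} Shlyakhtenko, D., Skoufranis, P.: {\em Freely independent random variables with non-atomic distributions.} Trans. Amer. Math. Soc. 367, 6267--6291 (2015).

\bibitem{Su} Sunada, T.: {\em Group $C^*$-algebras and the spectrum of a periodic Schr\"odinger operator on a manifold.} Canad. J. Math. 44, 180--193 (1992).

\bibitem{Sz} Szeg\H{o}, G.: {\em Beitr\"age zur Theorie der Toeplitzschen Formen I.} Math. Z. 6, 167--202 (1920).

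\end{thebibliography}
\end{document}
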